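# Tuple Decoders in Fingerprinting and Group Testing: Tight Bounds on the Gain over Simple Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tuple decoder judges a user by adding up scores of the $t$-tuples that contain this user. Such decoders have been proposed as a compromise between simple and joint decoding. We determine how much they can gain for binary bias-based codes and known, symmetric, memoryless attacks satisfying the marking assumption, when first the number of users and then the coalition size $c$ tend to infinity.

The largest ratio between the $t$-tuple capacity and the simple capacity, over all such attacks, has order $\sinh(\tau)/\tau$ with $\tau=\frac tc\ln(\frac{16}{\pi^2}c\ln c)$. This expression is asymptotically exact when $t/c$ stays bounded away from $1$. In particular, tuples of size $o(c/\ln c)$ do not improve even the leading constant of the code length against any of these attacks.

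One explicit attack matches the bound for all $t$. Its simple capacity is asymptotically the smallest possible and its joint capacity is asymptotically the largest possible, so the largest gap between the two is a factor $(2\ln2+o(1))c$.

## I. Introduction

### A. Fingerprinting

A distributor who gives each of $n$ users a differently marked copy of some content can trace a leaked copy to its owner. A coalition of $c$ users can try to escape by assembling a new copy from segments of their own. The marks must then be long enough for the forgery to still identify its makers. How long they must be depends on the attack, and also on how much work the distributor is prepared to spend on decoding.

### B. Group testing

The same problem arises when $c$ defective items among $n$ have to be found from pooled tests. Tests play the part of segments, and the rule that produces a test result plays the part of the attack. This rule is normally known, and we treat known attacks throughout.

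### C. Model

We use the model of Laarhoven [9], with all information quantities measured in nats.

*1) Encoder.* Biases $P_1,\dots,P_\ell\in(0,1)$ are drawn independently from a distribution chosen by the distributor. Given $\mathbf P$, the bits of the code words $\mathbf X_1,\dots,\mathbf X_n\in\{0,1\}^\ell$ are independent, and a bit in segment $i$ equals $1$ with probability $P_i$.

*2) Collusion channel.* If the coalition holds $z$ ones in segment $i$, it outputs $Y_i=1$ with probability $\theta_z$, independently of the other segments. The attacks satisfying the marking assumption form the set
$$\mathcal P_{\rm mark}=\{\theta\in[0,1]^{c+1}:\theta_0=0,\ \theta_c=1\}.$$
This set includes classical and threshold group testing. The distributor knows $c$ and $\theta$.

*3) Decoder.* A *$t$-tuple decoder* accuses user $j$ if and only if
$$\sum_{T\not\ni j,\ |T|=t-1}g(\mathbf X_j,\mathbf X_T,\mathbf Y,\mathbf P)>0. \tag{1}$$
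Here $g$ is an arbitrary real function that is symmetric in the words of $\mathbf X_T$. It may depend on all parameters, and it need not be a sum over segments. Thus (1) covers comparing the sum or the maximum of a user's tuple scores with a threshold, as well as counting suspicious tuples. Evaluating it directly for all users takes on the order of $n^t$ scores.

Fix $c,t,\theta$. A rate $R$ is *achievable* if, for $n=\lceil e^{R\ell}\rceil$ and $\ell\to\infty$, some encoders and $t$-tuple decoders accuse exactly the coalition with probability tending to $1$. We write $R^{(t)}(\theta)$ for the supremum of the achievable rates.

### D. Related work

Following Tardos's construction [16], fingerprinting capacities were studied by Moulin [12], Amiri and Tardos [1], and Huang and Moulin [7]. Against unknown attacks, the simple capacity $C^s$ and the joint capacity $C^j$ are both asymptotic to $1/(2c^2)$, and the interleaving attack $\theta_z=z/c$ is asymptotically optimal for the coalition [7]. In group testing, simple decoding goes back to Malyutov and Mateev [10] and was revisited by Scarlett and Cevher [15].

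Laarhoven [9] computed both capacities for the standard known attacks and found constant gaps between them. The largest of these is $\pi\ln2\approx2.18$, for majority voting.

Decoders that score tuples were developed by Meerwald and Furon [11] and by Oosterwijk, Doumen and Laarhoven [13]. The mutual information per member of a tuple already serves as a benchmark in [11]. Laarhoven [9, Section V-B] asked for a derivation of tuple capacities and for the resulting trade-off between code length and decoding effort. We know of no earlier result that determines the largest possible gain for large $c$, even in order of magnitude for $t=c$.

### E. Contributions and outline

Let $X_1,\dots,X_c$ be the colluders' bits in one segment, and put
$$I_t(p)=I(X_1,\dots,X_t;Y\mid P=p),\qquad C^{(t)}(\theta)=\max_p\frac{I_t(p)}t .$$
Then $C^{(1)}=C^s$ and $C^{(c)}=C^j$. We call $C^{(t)}$ the *tuple capacity*. The name is justified by Corollary 1, which shows that $R^{(t)}\sim C^{(t)}$ as $c\to\infty$, uniformly in $t$ and $\theta\in\mathcal P_{\rm mark}$. Define
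$$G(c,t)=\sup_{\theta\in\mathcal P_{\rm mark}}\frac{C^{(t)}(\theta)}{C^s(\theta)},\qquad S(x)=\frac{\sinh x}{x}.$$

**Theorem 1.** *Let $c\to\infty$, let $1\le t=t(c)\le c$, and put $\tau=\frac tc\ln\left(\frac{16}{\pi^2}c\ln c\right)$. Then $G(c,t)=\Theta(S(\tau))$. If $\limsup t/c<1$, then*
$$G(c,t)\sim\frac{\sinh\tau}{\tau}.$$
*Moreover $G(c,c)\sim 2c\ln2$. All the lower bounds are attained by one attack that does not depend on $t$.*

Table I lists the main regimes. Section II relates $R^{(t)}$ to $C^{(t)}$. Section III bounds the tuple capacity of an attack in terms of its simple capacity, and Section IV constructs the matching *striped attack*. Sections V and VI contain a discussion and open problems.

**Table I.** Leading terms as $c\to\infty$. Here $x>0$ and $0<\alpha<1$ are constants.

| Tuple size $t$ | Largest gain $G(c,t)$ | $\ell/\ln n$ against the striped attack |
|---|---|---|
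| $o(c/\ln c)$ | $1$ | $2c^2$ |
| $\lfloor xc/\ln c\rfloor$ | $\sinh(x)/x$ | $2c^2x/\sinh x$ |
| $\lfloor\alpha c\rfloor$ | $(\frac{16}{\pi^2}c\ln c)^\alpha/(2\alpha\ln c)$ | $4\alpha(\frac{\pi^2}{16})^\alpha c^{2-\alpha}(\ln c)^{1-\alpha}$ |
| $c$ | $2c\ln2$ | $c/\ln2$ |

## II. Tuple capacities

In this section $c,t,\theta$ are fixed and $\ell\to\infty$. We start with a standard observation.

**Lemma 1.** *The sequence $0=I_0,I_1,\dots,I_c$ is convex for every $p$. Hence $I_t/t$ and $(I_t-I_1)/(t-1)$ are nondecreasing in $t$, and $I_t-I_{t-r}\ge rI_t/t$.*

*Proof.* By independence, $I_t-I_{t-1}=I(X_t;Y,X_1,\dots,X_{t-1})$. By exchangeability this is nondecreasing in $t$. ∎

A converse for (1) has to allow for the fact that a colluder belongs to many guilty tuples at once. We will show that, at high rates, all these tuples together rarely affect the sign of the sum.

### A. Hidden tuples

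Let $B$ be side information that includes $\mathbf P$, and let $Q$ be the law of an innocent word given $\mathbf P$. A *background* is a list of $n-O(1)$ words that, given $B$, are independent with law $Q$.

Let $\mathbf z=(\mathbf z_1,\dots,\mathbf z_s)$ be a random tuple of words of fixed size, independent of the background given $B$. To *plant* $\mathbf z$ is to write it over $s$ uniformly random distinct entries of the background. We call $\mathbf z$ *hidden* if there is a constant $\gamma>0$ such that, with probability $1-o(1)$,
$$\frac{\mathbb P(\mathbf z_J\mid B)}{Q^{\otimes|J|}(\mathbf z_J)}\le n^{|J|-\gamma}\quad\text{for all nonempty }J\subseteq\{1,\dots,s\}. \tag{2}$$

**Lemma 2.** *Planting a hidden tuple changes the joint law of $B$ and the list by $o(1)$ in total variation.*

*Proof.* Condition on $B$. Let $w$ be the density of $\mathbf z$ with respect to $Q^{\otimes s}$, multiplied by the indicator of (2). Its integral $m(B)\le1$ satisfies $\mathbb E\,m(B)\to1$, and its marginal on $J$ is at most $n^{|J|-\gamma}$.

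The density of the planted list is at least $\bar w$, the average of $w$ over all ordered choices of $s$ entries. Under the background law, $\bar w$ has mean $m(B)$. A fraction $O(n^{-r})$ of the pairs of choices share exactly $r\ge1$ entries, and each such pair has covariance at most $n^{r-\gamma}$. Hence $\operatorname{Var}\bar w=O(n^{-\gamma})$, and the distance is at most $\mathbb E|\bar w-1|=o(1)$. ∎

### B. Stability of scores

The next lemma iterates Erdős's Littlewood–Offord argument [6]. Relative stability of polynomials is also used by Kane [8], and in the lower bounds for polynomial threshold tests of Diakonikolas et al. [4].

For a real function $f$ on $\{0,1\}^M$, let $\partial_if$ be its value with $x_i=1$ minus its value with $x_i=0$.

**Lemma 3.** *Fix $d$ and $\eta>0$. For uniformly random $x\in\{0,1\}^M$ and $i\in\{1,\dots,M\}$,*
$$\beta_d(\eta,M):=\sup_{\deg f\le d}\mathbb P\big(|\partial_if(x)|>\eta|f(x)|\big)\to0\qquad(M\to\infty).$$

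*Proof.* We use induction on $d$, the case $d=0$ being trivial. Fix $k$ and consider the subcube through $x$ spanned by $k$ random distinct directions $i_1,\dots,i_k$.

Each $\partial_{i_r}f$ has degree at most $d-1$. So, outside an event of probability at most $k^22^k\beta_{d-1}(\frac1{2k},M-1)$, each of them changes by a factor in $[1-\frac1{2k},1+\frac1{2k}]$ along every edge of the subcube. On the subcube, $\partial_{i_r}f$ then has constant sign and its modulus lies in some interval $[b_r,2b_r]$.

Condition on such a subcube, in which $x$ is still uniform, and order the directions so that $b_1\ge\dots\ge b_k$. The event $|\partial_{i_r}f|>\eta|f|$ requires $b_r>0$ and $|f|<2b_r/\eta$. Fix the last $k-r$ coordinates, and orient the first $r$ so that $f$ increases by at least $b_r$ along each edge. The set $\{|f|<2b_r/\eta\}$ contains no chain of more than $1+4/\eta$ points, so it is a union of at most that many antichains. By Sperner's theorem its measure is $O((1+1/\eta)/\sqrt r)$.

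Averaging over $r$ gives $\limsup_M\beta_d(\eta,M)=O((1+1/\eta)/\sqrt k)$, and $k$ was arbitrary. ∎

**Lemma 4.** *Let $H$ be the sum, over all $d$-subsets of the list, of a symmetric function of $d$ words that may depend on $B$. If all subtuples of $\mathbf z$ of size at most $d$ are hidden, then planting $\mathbf z$ changes the sign of $H$ with probability $o(1)$.*

*Proof.* Let $H_J$ be the value when only $\mathbf z_J$ is planted. This is a polynomial of degree at most $d$ in the indicator vector of $J$. So the total change in $H$ is a linear combination, with bounded coefficients, of the differences $H_J-H_\emptyset$ with $|J|\le d$. It therefore suffices to show, for such $J$ and each $\eta>0$, that
$$\mathbb P\big(|H_J-H_\emptyset|>\eta|H_\emptyset|\big)\to0. \tag{3}$$

Take $M$ copies of $\mathbf z_J$ that are independent given $B$, and assign disjoint random sets of entries to them. For $x\in\{0,1\}^M$, let $f(x)$ be the value of $H$ when the copies with $x_i=1$ are planted. Then $\deg f\le d$. By symmetry between the copies,
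$$\mathbb P\big(|\partial_1f(x)|>\eta|f(x)|\ \big|\ x_1=0\big)\le2\beta_d(\eta,M).$$
By at most $M-1$ applications of Lemma 2, the left side differs by $o(1)$ from the probability in (3). (Requiring the sets of entries to be disjoint costs $O(1/n)$.) Now let $\ell\to\infty$ and then $M\to\infty$. ∎

### C. Achievable rates

Put $\bar C^{(1)}=C^{(1)}$, and $\bar C^{(t)}=\max_p(I_t-I_1)/(t-1)$ for $t\ge2$.

**Proposition 1.** *For all $c$, $t$ and $\theta$ we have $C^{(t)}\le R^{(t)}\le\bar C^{(t)}$.*

*Proof.* Let $R<I_t(p)/t$. Use the constant bias $p$, and let $g$ be the indicator that the $t$ words and $\mathbf Y$ are jointly typical for $(X_1,\dots,X_t,Y)$. All guilty tuples pass with probability $1-o(1)$. There are $O(n^r)$ tuples with exactly $r\ge1$ innocent members, and each passes with probability at most $\exp(-\ell(I_t-I_{t-r}-o(1)))$. By Lemma 1 and a union bound, $R$ is achievable.

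Now let $R>\bar C^{(t)}$, and let the coalition be $\{1,\dots,c\}$. Consider the logarithm of the ratio in (2) for $r$ guilty words.

- For $B=(\mathbf P,\mathbf Y)$ and $r\le t$, segment $i$ contributes a term with mean $I_r(P_i)$.
- For $B=(\mathbf P,\mathbf Y,\mathbf X_1)$ and $r\le t-1$ words other than $\mathbf X_1$, the mean is $I_{r+1}(P_i)-I_1(P_i)$.

Both means are at most $r\bar C^{(t)}$ by Lemma 1. Given $\mathbf P$ the terms are independent, and they have bounded variance because the alphabets are finite. By Chebyshev's inequality, all these tuples are hidden.

Let $\pi_\ell$ be the probability that user $1$ would be accused if all other words were replaced by a background. By Lemma 4 with $d=t-1$, user $1$ is in fact accused with probability $\pi_\ell+o(1)$.

Next, draw $\mathbf X'$ from the law of $\mathbf X_1$ given $(\mathbf P,\mathbf Y)$, conditionally independently of the code, and write it over the word of a random innocent user. By Lemma 4 with $B=(\mathbf P,\mathbf Y,\mathbf X')$ and the whole coalition as $\mathbf z$, this user is also accused with probability $\pi_\ell+o(1)$. By Lemma 2 with $B=(\mathbf P,\mathbf Y,\mathbf X_1,\dots,\mathbf X_c)$, the replacement changes the law of the game by $o(1)$. Hence in the original game
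$$\mathbb P(\text{an innocent user is accused})\ge\mathbb P(\text{user 1 is accused})-o(1).$$
The error probability is therefore at least $\frac12-o(1)$. ∎

By a union bound over the colluders, the last inequality also rules out reliably catching just one colluder at rates above $\bar C^{(t)}$.

## III. Upper bounds

From now on $c\to\infty$. The parameters $\theta\in\mathcal P_{\rm mark}$, $t$ and $p$ may depend on $c$ in any way. Our estimates are thus uniform, and we may pass to subsequences when proving them. We write $f\lesssim g$ for $f=O(g)$, and
$$\alpha=\frac tc,\qquad \varepsilon=c\,C^s(\theta),\qquad \Lambda=\Lambda(\varepsilon)=\ln\Big(\frac{8}{\pi^2\varepsilon}\ln\frac1\varepsilon\Big).$$
The gain $C^{(t)}/C^s$ is the maximum over $p$ of $I_t(p)/(\alpha\varepsilon)$.

Let $q=1-p$, $Z_t=X_1+\dots+X_t$ and $Z=Z_c$, and define
$$a=a(p)=\mathbb E\,\theta_Z,\qquad v=a(1-a),\qquad K=v/\varepsilon,$$
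$$A_t=\mathbb E[\theta_Z\mid X_1,\dots,X_t],\qquad V_t=\operatorname{Var}A_t .$$
Write $h$ for the binary entropy and $d(\cdot\|\cdot)$ for the binary divergence. With $\psi(y)=(1+y)\ln(1+y)-y$,
$$I_t=\mathbb E\,d(A_t\|a)=a\,\mathbb E\,\psi\Big(\frac{A_t-a}a\Big)+(1-a)\,\mathbb E\,\psi\Big(\frac{a-A_t}{1-a}\Big). \tag{4}$$
We have $\psi(y)\le y^2$ for all $y\ge-1$, and $\psi(y)\le y^2/(2-2\eta)$ for $y\ge-\eta$ and $0\le\eta<1$.

The plan is as follows. The simple capacity bounds $a'$ on the real axis, and the constraints $0\le\theta_z\le1$ bound $a$ off the real axis. Interpolating between the two controls the higher derivatives of $a$, which determine $V_t$. Complex interpolation is a familiar tool for undoing smoothing; see for instance its use in population recovery [14]. Here we have to keep track of the sharp constants.

### A. The output probability

Let $\phi(p)=\arcsin\sqrt p$. Part (c) of the next lemma is known from [7], and we include its short proof.

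**Lemma 5.**

*(a) For all $p,p'\in[0,1]$,*
$$\big|\sqrt{a(p)}-\sqrt{a(p')}\big|\lesssim\sqrt\varepsilon\,\big(1+\sqrt c\,|\phi(p)-\phi(p')|\big),$$
*and the same holds for $1-a$. In particular $K\lesssim1+cpq$.*

*(b) If $K\to\infty$, then $pq\,a'(p)^2/c\le(2+o(1))\varepsilon v$.*

*(c) We have $\varepsilon\ge(1-o(1))/(2c)$.*

*Proof.* Let $a_x=\mathbb E[\theta_Z\mid X_1=x]$, $\Delta=a_1-a_0=a'/c$ and $\mu=c\min(p,q)$. Then
$$\varepsilon/c\ge I_1=p\,d(a+q\Delta\|a)+q\,d(a-p\Delta\|a). \tag{5}$$
Since $d(x\|a)\ge(\sqrt x-\sqrt a)^2$, we get $|\sqrt{a_x}-\sqrt a|\le\sqrt{\varepsilon/\mu}$. The same holds for the complements, so
$$|\Delta|\le4\sqrt{\min(a,1-a)\,\varepsilon/\mu}+2\varepsilon/\mu. \tag{6}$$

(a) For $\mu\ge\frac12$, (6) gives $|da/d\phi|=2c\sqrt{pq}\,|\Delta|\lesssim\sqrt{c\varepsilon(a+\varepsilon)}$. On this range $\sqrt{a+\varepsilon}$ is therefore $O(\sqrt{c\varepsilon})$-Lipschitz in $\phi$, and so is $\sqrt{1-a+\varepsilon}$.

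At $p=\frac1{2c}$, the condition $\theta_0=0$ gives $a_1/2=\mathbb E[Z\theta_Z]\ge a$. Hence $(\sqrt2-1)\sqrt a\le\sqrt{2\varepsilon}$. As $a$ is increasing on $[0,\frac1{2c}]$, we have $a\lesssim\varepsilon$ on that whole interval. Symmetrically, $1-a\lesssim\varepsilon$ on $[1-\frac1{2c},1]$. This proves the inequality. Taking $p'=0$ and $p'=1$ gives the bound on $K$.

(b) Here $\mu\to\infty$ by (a), so $\Delta=o(\min(a,1-a))$ by (6). The right side of (5) is then $(1+o(1))pq\Delta^2/(2v)$.

(c) We may assume $\varepsilon\to0$. Fix $\eta>0$. Wherever $\eta\le a\le1-\eta$, part (b) gives $|d\phi(a)/d\phi(p)|\le(1+o(1))\sqrt{2c\varepsilon}$. Integrating,
$$\phi(1-\eta)-\phi(\eta)\le(1+o(1))\tfrac\pi2\sqrt{2c\varepsilon}.$$
Now let $\eta\to0$. ∎

Put $\sigma=\sqrt{pq/c}$. If $K\to\infty$ and $\sqrt c\,|\phi(p')-\phi(p)|=o(\sqrt K)$, then part (a) gives
$$p'\sim p,\qquad q':=1-p'\sim q,\qquad a(p')\sim a,\qquad1-a(p')\sim1-a. \tag{7}$$
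This applies in particular to $p'=p+\sigma u$ with $u=o(\sqrt K)$.

### B. Fourier weights

Let $\chi_i=(X_i-p)/\sqrt{pq}$, and expand $\theta_Z=\sum_k\hat\theta_k\,e_k(\chi_1,\dots,\chi_c)$ in elementary symmetric polynomials. Put $W_k=\binom ck\hat\theta_k^2$. By orthogonality,
$$\sum_{k\ge1}W_k\le v,\qquad V_t=\sum_{k\ge1}\frac{\binom tk}{\binom ck}W_k\le\sum_{k\ge1}\alpha^kW_k. \tag{8}$$
The polynomial $F(w)=a(p+\sigma w)$ equals $\sum_k\binom ck\hat\theta_k(w/\sqrt c)^k$, so
$$W_k=\frac{c^k}{c(c-1)\cdots(c-k+1)}\cdot\frac{F^{(k)}(0)^2}{k!}. \tag{9}$$
For complex $w$, let $\zeta=p+\sigma w$, $\rho=|\zeta|+|1-\zeta|\ge1$ and $p^*=|\zeta|/\rho$. The binomial sum defining $a(\zeta)$ becomes
$$F(w)=\rho^c\,\mathbb E_{p^*}\big[\theta_Ze^{i\Phi}\big],\qquad\Phi=Z\arg\zeta+(c-Z)\arg(1-\zeta). \tag{10}$$

**Lemma 6.** *We have $\tan|\phi(p^*)-\phi(p)|\le|w|/\sqrt c$. Moreover $W_k\lesssim k^3(a+\varepsilon)^2$ for all $k\ge1$.*

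*Proof.* The variable $D=|1+w\chi_1/\sqrt c|$ satisfies
$$\mathbb ED=\rho,\qquad\mathbb ED^2=1+|w|^2/c,\qquad\mathbb E\sqrt D=\sqrt\rho\,\cos(\phi(p^*)-\phi(p)).$$
Hölder's inequality $(\mathbb ED)^3\le(\mathbb E\sqrt D)^2\,\mathbb ED^2$ gives $\cos^2(\phi(p^*)-\phi(p))\ge(1+|w|^2/c)^{-1}$, which is the first claim.

For $k<c$, consider the circle $|w|^2=ck/(c-k)$. On it, $\rho^2\le c/(c-k)$ and $|\phi(p^*)-\phi(p)|\le\arcsin\sqrt{k/c}$. So $a(p^*)\lesssim a+k\varepsilon$ by Lemma 5(a). Cauchy's estimate and (10) give
$$\binom ck|\hat\theta_k|\lesssim(a+k\varepsilon)\,e^{ch(k/c)/2}.$$
The standard bound
$$e^{ch(k/c)}\le\sqrt{8k}\binom ck \tag{11}$$
now yields $W_k\lesssim\sqrt k\,(a+k\varepsilon)^2$. Finally, $W_c\le1\lesssim c^2\varepsilon^2$ by Lemma 5(c). ∎

Exchanging the symbols $0$ and $1$ preserves $\varepsilon$, $K$, $W_k$ and $I_t$. For the rest of this section we therefore assume $a\le\frac12$, so that $K\varepsilon\le a\le2K\varepsilon$.

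### C. Bounded $K$

When $K$ is bounded, as in classical group testing, the divergence need not be close to its quadratic approximation. We compare $I_t$ with $I_1$ directly.

**Lemma 7.** *If $K=O(1)$ and $\alpha\to0$, then $I_t\le(1+o(1))\alpha\varepsilon$.*

*Proof.* Suppose first that $K\to0$, and let $t'=\lfloor c/2\rfloor$. By (8) and Lemma 6, $V_{t'}\lesssim\varepsilon^2$. By Jensen's inequality, the first term of (4) for $t'$ is
$$\mathbb E\big[A_{t'}\ln(A_{t'}/a)\big]\le a\ln(1+V_{t'}/a^2)=o(\varepsilon).$$
The second term is at most $\mathbb E|A_{t'}-a|\le2a=o(\varepsilon)$, since $\psi(y)\le|y|$ on $[-1,1]$. Lemma 1 gives $I_t\lesssim\alpha I_{t'}=o(\alpha\varepsilon)$.

Suppose next that $K=\Theta(1)$. Write either term of (4) as $b\,\mathbb E\psi(y)$ with $b\in\{a,1-a\}$, and put $s^2=\alpha\varepsilon^2/b^2\to0$. Decompose $y=y_1+\dots+y_t+r$, where $y_i=\mathbb E[y\mid X_i]\ge-1$. By (8) and Lemma 6, $\mathbb Ey^2\lesssim s^2$ and $\mathbb Er^2\lesssim\alpha s^2$.

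Fix $\eta>0$. The function $\psi(y)/y^2$ is continuous on $[-1,\infty)$ and vanishes at infinity. So there is a smooth, compactly supported $\tilde\psi$ on $\mathbb R$ with $\tilde\psi(0)=\tilde\psi'(0)=0$ and $|\psi(y)-\tilde\psi(y)|\le\eta y^2$ for $y\ge-1$.

Dropping $r$ changes $\mathbb E\tilde\psi(y)$ by $O_\eta(\sqrt\alpha\,s^2)$. For $u=y_1+\dots+y_{i-1}$, Taylor's formula and independence give
$$\mathbb E\big[\tilde\psi(u+y_i)-\tilde\psi(u)-\tilde\psi(y_i)\big]=\mathbb E\,y_i^2\!\int_0^1\!(1-x)\big(\tilde\psi''(u+xy_i)-\tilde\psi''(xy_i)\big)dx=O_\eta(s\,\mathbb Ey_i^2).$$
Summing over $i$, we get $\mathbb E\psi(y)\le t\,\mathbb E\psi(y_1)+O(\eta s^2)+o(s^2)$. Since $bs^2\lesssim\alpha\varepsilon$ and $\eta$ is arbitrary, $I_t\le tI_1+o(\alpha\varepsilon)\le(1+o(1))\alpha\varepsilon$. ∎

### D. Unbounded $K$

We use Bernstein's inequality in the form due to Duffin and Schaeffer [5], [2, Ch. 11]: if $f$ is entire of exponential type at most $1$, and real with $|f|\le1$ on the real axis, then $f^2+f'^2\le1$ on the real axis. We need a local version for derivatives of high order.

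**Lemma 8.** *Let $f$ be a real polynomial with $|f(z)|\le\cosh(\operatorname{Im}z)$ for $|z|\le L$. As $L\to\infty$, uniformly in $f$ and $0\le k\le L$,*
$$f^{(k)}(0)^2+f^{(k+1)}(0)^2\le1+o(1).$$

*Proof.* Suppose $k$ is constant. By Montel's theorem, a subsequence of the functions $f$ converges locally uniformly to a function satisfying the hypotheses of Bernstein's inequality. By induction all derivatives of the limit satisfy them too, and the claim follows.

Suppose $k\to\infty$, and let $\beta_0,\beta_1$ be real with $\beta_0^2+\beta_1^2=1$. We have $|\beta_0+\beta_1(1+\frac1k)e^{-is}|\le1+|\cos s|+\frac1k$. Cauchy's formula on $|z|=k$ therefore gives
$$|\beta_0f^{(k)}(0)+\beta_1f^{(k+1)}(0)|\le\frac{k!}{k^k}\cdot\frac1{2\pi}\int_0^{2\pi}\cosh(k\sin s)\Big(1+|\cos s|+\frac1k\Big)ds .$$
By Laplace's method the normalized integral is $(1+o(1))e^k/\sqrt{2\pi k}$. By Stirling's formula the right side tends to $1$. ∎

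When $K\to\infty$ we also have $\varepsilon\to0$, because $K\le1/(4\varepsilon)$. In this case we set
$$L=\min(\Lambda,3\ln K),\qquad\omega=\sqrt L .$$
Then $L\to\infty$ and $K\lesssim e^L$, and every fixed power of $L$ is $o(\sqrt K)$. The next lemma is the main estimate.

**Lemma 9.** *If $K\to\infty$, then*
$$\sum_{1\le k\le L}\alpha^kW_k\le(2+o(1))\,v\,\alpha\varepsilon\,S(\alpha L).$$
*Also, $W_k=o(a^2)$ for each fixed $k\ge1$.*

*Proof.* *Step 1: the size of $F$.* Let $w=u+iy$ with $|u|\le L^2+1$ and $|y|\le\omega+1$, and let $p'=p+\sigma u$. Then $\rho\le1+\sigma^2y^2/(2p'q')$. Since $cpq\gtrsim K$, we have $pq/(p'q')=1+O(L^2/\sqrt K)$, and so $\rho^c\le(1+o(1))e^{y^2/2}$. By Lemma 6, (7) applies to $p^*$. Hence (10) gives
$$|F(w)|\le(1+o(1))\,a\,e^{y^2/2}. \tag{12}$$

We claim that, for $|y-\omega|\le1$, the factor $a$ in (12) can be replaced by
$$M=\min\big(a,\tfrac2\pi\sqrt v\big).$$
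If $a\le\frac14$ then $M=a$, so assume $a>\frac14$. The coefficient of $Z$ in $\Phi$ is $(1+o(1))y/\sqrt{cpq}$, which tends to $0$. For each fixed integer $j\ne0$, it follows that
$$|\mathbb E_{p^*}e^{ij\Phi}|\le e^{-(1+o(1))j^2y^2/2}\to0 .$$
So $\Phi$ is asymptotically uniform modulo $2\pi$. Shift $\Phi$ by a constant so that the expectation in (10) becomes real and nonnegative. Since $0\le\theta_Z\le1$, this expectation is
$$\mathbb E_{p^*}[\theta_Z\cos\Phi]\le\mathbb E_{p^*}(\cos\Phi-\cos\pi a)_++a(p^*)\cos\pi a=\frac{\sin\pi a}\pi+o(1).$$
The claim follows from $\sin\pi a\le2\sqrt{a(1-a)}$.

*Step 2: the size of $F'$.* Consider the rectangle $|u|\le L^2$, $0\le y\le\omega$. By Lemma 5(b) and (7), there is a number $\delta\sim\sqrt{2\varepsilon v}$ such that $|F'|\le\delta$ on the bottom side.

Let $w_0$ lie on the top side. By Step 1, the function $F(w)e^{i\omega(w-w_0)}$ is $O(Me^{L/2})$ on the disc $|w-w_0|\le1$. So is its derivative at $w_0$, which equals $F'(w_0)+i\omega F(w_0)$. Hence
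$$|F'(w_0)|\le(1+o(1))\,\omega Me^{L/2}.$$
Now $(2\omega M/\delta)^2\sim2LM^2/(\varepsilon v)$. If $L=\Lambda$, the right side is at most $8\Lambda/(\pi^2\varepsilon)\sim e^L$. If $L=3\ln K$, it is at most $8KL=o(e^L)$. In both cases
$$2|F'|/\delta\le(1+o(1))e^L\quad\text{on the top side.}$$

On the vertical sides, (12) and Cauchy's estimate give $|F'|/\delta\lesssim\sqrt K\,e^{(\omega+1)^2/2}=o(e^{2L})$.

*Step 3: interpolation.* Let $\Gamma(z)=\ln|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. It is continuous and subharmonic on $\mathbb C$, it vanishes on $[-1,1]$, and it satisfies
$$|z|\le\cosh\Gamma(z),\qquad\Gamma(z)\le\ln(1+2|z|).$$
By Step 2, the subharmonic function $\Gamma(F'/\delta)$ is zero on the bottom side, at most $L+o(1)$ on the top side, and at most $2L$ on the vertical sides. The maximum principle bounds it throughout the rectangle by the harmonic function
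$$(L+o(1))\frac y\omega+2L\,\frac{u^2+\omega^2-y^2}{L^4}.$$
For $|w|\le\omega$ this equals $\omega y+o(1)$. Since $F$ has real coefficients, we conclude that
$$|F'(w)|\le(1+o(1))\,\delta\cosh(\omega\operatorname{Im}w)\qquad(|w|\le\omega).$$

*Step 4: summation.* Apply Lemma 8 to $F'(z/\omega)/((1+o(1))\delta)$. Since $L\lesssim\ln c$, the first factor in (9) is $1+o(1)$ for $k\le L$. We obtain
$$W_k=2\varepsilon v\,\frac{L^{k-1}}{k!}\,x_k\quad(1\le k\le L),\qquad x_k\ge0,\qquad x_k+x_{k+1}\le1+o(1),$$
uniformly in $k$, where we set $x_k=0$ outside $1\le k\le L$. For fixed $k$ this gives $W_k/a^2\lesssim L^{k-1}/K\to0$.

Let $s=\alpha L$ and $r_k=|e^{-s}-\sum_{j\le k}(-s)^j/j!|$. These Taylor remainders alternate in sign, so $r_{k-1}+r_k=s^k/k!$. Summing this identity over odd $k$ gives $\sum_{k\ge0}r_k=\sinh s$. Therefore
$$\sum_{k\ge1}\frac{s^k}{k!}x_k=\sum_{k\ge0}r_k(x_k+x_{k+1})\le(1+o(1))\sinh s .$$
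Multiplying by $2\varepsilon v/L$ finishes the proof. ∎

It remains to pass from variance to mutual information without losing a constant factor.

**Lemma 10.** *If $K\to\infty$ and $\limsup\alpha<1$, then $I_t\le(1+o(1))V_t/(2v)+o(\alpha\varepsilon)$.*

*Proof.* Let $U=(Z_t-tp)/\sqrt{cpq}$, and let $E$ be the event $|U|\le K^{1/3}$. Since $\mathbb EU^4\le3\alpha^2+\alpha/(cpq)\lesssim\alpha$,
$$a\,\mathbb P(E^c)\lesssim a\alpha K^{-4/3}=o(\alpha\varepsilon). \tag{13}$$

We show that $A_t=(1+o(1))a$ uniformly on $E$. The number $A_t$ is the value of the multilinear extension of $\theta_Z$ at $x=(X_1,\dots,X_t,p,\dots,p)$. The coordinates of $x$ have average $p'=p+\sigma U$, to which (7) applies.

Put $y_i=(x_i-p')/\sqrt{p'q'}$, so that $\sum y_i=0$. We have
$$\sum(x_i-p')^2\le\sum(x_i-p)^2\le tpq+|Z_t-tp|,$$
and hence $\sum y_i^2\le\beta c$ for a constant $\beta<1$. The AM–GM inequality gives $|\prod_i(1+wy_i)|^2\le(1+\beta|w|^2)^c$ for complex $w$. By Cauchy's estimate and (11), $e_k(y)^2\le\beta^k\sqrt{8k}\binom ck$. Expanding at the bias $p'$, we get
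$$|A_t-a(p')|\le\sum_{k\ge1}(8k)^{1/4}\beta^{k/2}\sqrt{W_k(p')}.$$
By Lemma 9 at $p'$, each term is $o(a)$. By Lemma 6, the terms divided by $a$ have a summable majorant. So the sum is $o(a)$, and $a(p')\sim a$ completes the claim.

Outside $E$ we use $\psi(y)\le(y^2+1)/2$. By (13), the first term of (4) is then at most $(1+o(1))V_t/(2a)+o(\alpha\varepsilon)$. If $a$ is bounded away from $0$, the same argument bounds the second term by $(1+o(1))V_t/(2-2a)+o(\alpha\varepsilon)$. If $a\to0$, the second term is at most $V_t/(1-a)=o(V_t/v)$. ∎

### E. The bound for arbitrary attacks

**Proposition 2.** *Let $\theta\in\mathcal P_{\rm mark}$ have simple capacity $\varepsilon/c$, and let $c\to\infty$.*

*(a) If $\varepsilon\to0$, then $C^{(t)}\lesssim S(\alpha\Lambda)\,C^s$. If also $\limsup\alpha<1$, then*
$$C^{(t)}\le(1+o(1))\,S(\alpha\Lambda)\,C^s .$$

*(b) If $\varepsilon$ is bounded away from $0$ and $t=o(c)$, then $C^{(t)}\sim C^s$.*

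*Proof.* Let $p$ maximize $I_t$. In (b), $K$ is bounded, so Lemmas 1 and 7 apply. For (a), we may assume that $\alpha\to\alpha_0$ and that one of the following cases holds for all $c$.

*Case 1: $\alpha_0=0$ and $K$ is bounded.* Use Lemma 7 and $S\ge1$.

*Case 2: $\alpha_0>0$ and $K\le\varepsilon^{-\alpha_0/2}$.* Here $I_t\le h(a)\lesssim\varepsilon^{1-\alpha_0/2}\ln(1/\varepsilon)$. This is negligible compared with $\alpha\varepsilon S(\alpha\Lambda)=\varepsilon^{1-\alpha_0+o(1)}$.

*Case 3: $\alpha_0<1$ and $K\to\infty$.* Lemma 6 gives $\sum_{k>L}\alpha^kW_k\lesssim a^2L^3\alpha^L$, with a constant depending on $\alpha_0$. We have $a^2/(v\varepsilon)\le4K\lesssim e^L$ and $S(x)\gtrsim e^x/(1+x)$. Hence
$$\frac{\sum_{k>L}\alpha^kW_k}{v\alpha\varepsilon S(\alpha L)}\lesssim L^4\big(\alpha e^{1-\alpha}\big)^{L-1}\to0 .$$
By (8) and Lemmas 9 and 10, $I_t\le(1+o(1))\alpha\varepsilon S(\alpha L)$. Finally, $L\le\Lambda$.

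*Case 4: $\alpha_0=1$ and $K>\varepsilon^{-1/2}$.* Now $L=\Lambda$. By (4), (8) and Lemma 9,
$$I_t\le V_t/v\lesssim\varepsilon S(\alpha\Lambda)+\alpha^\Lambda .$$
The last term satisfies $\alpha^\Lambda\le e^{\alpha\Lambda}e^{-\Lambda}\lesssim\varepsilon e^{\alpha\Lambda}/\Lambda\lesssim\varepsilon S(\alpha\Lambda)$. ∎

Part (b) applies to classical group testing and to the majority, minority and coin-flip attacks, whose simple capacities have order $1/c$ [9]. For these channels, saving any fixed percentage of the code length takes tuples of size $\Omega(c)$.

## IV. Matching attacks

The proof of Lemma 9 suggests what an extremal attack should look like. Step 1 is tight when $\theta_z$ is a square wave in $z$, and Step 4 is tight when $F$ is a sinusoid. We therefore insert a square wave in the middle of the interleaving attack.

### A. The striped attack

Choose a target $\varepsilon_0=\varepsilon_0(c)$ with $\varepsilon_0\ge\frac1{2c}$ and $\varepsilon_0\to0$. In this section $\Lambda=\Lambda(\varepsilon_0)$, and
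$$N=\Big\lceil\frac\pi2\sqrt{c/\Lambda}\Big\rceil,\qquad\xi=\frac\pi N,\qquad\omega=\frac{\xi\sqrt c}2,\qquad m=\lceil c^{1/4}\rceil .$$
Then $\omega^2=\Lambda+o(1)=O(\ln c)$, and so
$$\frac8{\pi^2}\,\omega^2e^{-\omega^2}\sim\varepsilon_0. \tag{14}$$

Let $b_z=\frac12$ for $|z-\frac c2|\le2c^{9/10}$, and interpolate linearly from this interval to $b_0=0$ and $b_c=1$. The *striped attack* is
$$\theta_z=b_z+\tfrac12r_zs_z,\qquad r_z=\sin^{2m}(\pi z/c),\qquad s_z=\operatorname{sgn}\sin\big(\xi(z-\tfrac c2)\big),$$
with $\operatorname{sgn}0=0$. Near $z=c/2$, the coalition essentially alternates between the outputs $0$ and $1$ on blocks of $N$ consecutive tallies.

Call a quantity *negligible* if it decays faster than every power of $c$. The envelope $r_z$ vanishes at $z=0$ and $z=c$, and it is at most $\exp(-c^{1/20})$ when $|z-\frac c2|\ge\frac12c^{9/10}$. Also $\frac1c\le b_z\le1-\frac1c$ for $0<z<c$. Hence $\theta\in\mathcal P_{\rm mark}$ for large $c$.

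**Proposition 3.** *The striped attack has $C^s\sim\varepsilon_0/c$ and $C^j\sim(\ln2)/c$. For all $t$ it satisfies $C^{(t)}\gtrsim S(\alpha\Lambda)\,C^s$. If $(1-\alpha)\Lambda\to\infty$, then*
$$C^{(t)}\ge(1-o(1))\,S(\alpha\Lambda)\,C^s .$$

*Proof.* The sequence $s_z$ has period $2N$ and is odd about $c/2$. Its discrete Fourier expansion therefore has the form
$$s_z=\sum_{j=1}^N\beta_j\sin\big(j\xi(z-\tfrac c2)\big),\qquad|\beta_j|\le2,\qquad\beta_1\to\frac4\pi .$$
We first show that $cI_1(p)\le(1+o(1))\varepsilon_0$ for every $p$. In (5) we have $\Delta=\mathbb E[\theta_{Z'+1}-\theta_{Z'}]$ with $Z'\sim\operatorname{Bin}(c-1,p)$. By Hoeffding's inequality, $Z$ and $Z'$ lie within $\frac14c^{9/10}$ of $cp$, except with negligible probability.

*Step 1: biases with $|p-\frac12|\ge c^{-1/10}$.* The oscillating part of $\theta$ contributes a negligible amount to $\Delta=a'/c$. Its contribution to $a$ vanishes at $p=0$ and $p=1$, and is therefore $o(pq)$. Since $b_z\sim z/c$ and $1-b_z\sim1-z/c$ uniformly, we get $a\sim p$ and $1-a\sim q$.

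The increments of $b_z$ lie in $[0,(1+o(1))/c]$. If $\Delta<0$, then $\Delta$ is negligible, and so is $I_1\le pq\Delta^2/v$. If $\Delta\ge0$, the negative arguments of $\psi$ in (4) are $-p\Delta/a$ and $-q\Delta/(1-a)$, which are $O(1/c)$. Then
$$cI_1\le(1+o(1))\frac{cpq\Delta^2}{2v}\le\frac{1+o(1)}{2c}\le(1+o(1))\varepsilon_0 .$$

*Step 2: biases with $|p-\frac12|<c^{-1/10}$.* Up to negligible errors, $b_z$ contributes $\frac12$ to $a$ and $0$ to $\Delta$.

By the binomial theorem, $r_z$ is a symmetric convex combination of exponentials $e^{i\nu(z-c/2)}$ with $|\nu|\le2\pi m/c$. Multiplication by $r_z$ thus replaces the $j$th sine in $s_z$ by an average of sines with frequencies $\eta=j\xi+O(c^{-3/4})$. For these,
$$|\mathbb Ee^{i\eta Z'}|\le\exp\big(-2(c-1)pq\sin^2(\eta/2)\big)\le\begin{cases}(1+o(1))e^{-\omega^2/2},&j=1,\\ e^{-j^2\omega^2/6},&2\le j\le N,\end{cases}$$
where the second line uses $\sin(\eta/2)\ge0.3j\xi$. The same bounds hold for $Z$.

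Taking an increment multiplies the bound by at most $\eta$, and $\sum_{j\ge2}je^{-j^2\omega^2/6}=o(e^{-\omega^2/2})$. It follows that
$$a=\tfrac12+o(1),\qquad|\Delta|\le(1+o(1))\tfrac2\pi\,\xi e^{-\omega^2/2}.$$
By (14), $cI_1=(1+o(1))c\Delta^2/2\le(1+o(1))\varepsilon_0$.

*Step 3: tuples at $p=\frac12$.* Here $a=\frac12$ by symmetry, and Pinsker's inequality gives $I_t\ge2V_t$.

Since $1-r_z\lesssim m(z-\frac c2)^2/c^2$, the difference between $\theta_Z$ and $(1+s_Z)/2$ has second moment $O(m^2/c^2)=o(\varepsilon_0)$. The bound on $V_t$ in (8) is valid for any function of $Z$. So the conditional expectation of this difference given $X_1,\dots,X_t$ has variance $o(\alpha\varepsilon_0)$. For the main part,
$$\mathbb E[s_Z\mid X_1,\dots,X_t]=\sum_{j=1}^N\beta_j\cos^{c-t}(j\xi/2)\,\sin\big(j\xi(Z_t-\tfrac t2)\big). \tag{15}$$

Put $\kappa=(1-\alpha)\omega^2$. We have $\cos^{c-t}(\xi/2)\sim e^{-\kappa/2}$ and $0\le\cos^{c-t}(j\xi/2)\le e^{-j^2\kappa/2}$, and also $|\sin jx|\le j|\sin x|$. So the terms with $j\ge2$ are together at most
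$$2\sum_{j\ge2}je^{-(j^2-1)\kappa/2}$$
times the first term in absolute value. This factor is less than $\frac12$ for $\kappa\ge4$, and it tends to $0$ as $\kappa\to\infty$. Furthermore,
$$\operatorname{Var}\sin\big(\xi(Z_t-\tfrac t2)\big)=\frac{1-\cos^t\xi}2\ge\frac{1-e^{-2\alpha\omega^2}}2 .$$
Half the variance of the first term of (15) is thus at least
$$(1-o(1))\frac8{\pi^2}e^{-\omega^2}\sinh(\alpha\omega^2)\sim\alpha\varepsilon_0S(\alpha\Lambda).$$

Consequently $I_t(\frac12)\ge(1-o(1))\alpha\varepsilon_0S(\alpha\Lambda)$ if $\kappa\to\infty$. For $\kappa\ge4$ the same holds up to a constant factor. Taking $t=1$ and using Steps 1 and 2 gives $C^s\sim\varepsilon_0/c$.

For $\kappa<4$, use Lemma 1 to compare with the largest tuple size that has $\kappa\ge4$. This changes $\alpha\Lambda$ by $O(1)$. Since $\ln S$ is $1$-Lipschitz, only a constant factor is lost.

*Step 4: the joint capacity.* At $p=\frac12$ we have $\mathbb P(s_Z=0)=O(1/N+1/\sqrt c)$. By the approximation in Step 3, $\theta_Z$ is then within $o(1)$ of $\{0,1\}$ with probability $1-o(1)$. So $I_c(\frac12)=\ln2-\mathbb E\,h(\theta_Z)=\ln2-o(1)$, while $I_c\le\ln2$ always. ∎

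Thus Proposition 2(a) is tight at every level of the simple capacity from $1/(2c^2)$ up to $o(1/c)$.

### B. The largest gain

*Proof of Theorem 1.* We have $\Lambda(\frac1{2c})=\ln(\frac{16}{\pi^2}c\ln c)+o(1)$. All the lower bounds therefore follow from Proposition 3 with $\varepsilon_0=\frac1{2c}$.

For the upper bounds, take any sequence of attacks. Suppose $\varepsilon\to0$. Lemma 5(c) gives $\Lambda(\varepsilon)\le\Lambda(\frac1{2c})+o(1)$, and Proposition 2(a) applies. Suppose instead that $\varepsilon$ is bounded away from $0$. If $\alpha\to0$, use Proposition 2(b). If $\alpha$ is bounded away from $0$, the gain is at most $(\ln2)/\varepsilon=O(1)$, while $S(\tau)\to\infty$.

Finally, $C^j/C^s\le(\ln2)/\varepsilon\le(1+o(1))2c\ln2$ by Lemma 5(c). ∎

**Corollary 1.** *As $c\to\infty$, we have $R^{(t)}(\theta)\sim C^{(t)}(\theta)$ uniformly in $1\le t\le c$ and $\theta\in\mathcal P_{\rm mark}$. So Theorem 1 also holds with the capacities replaced by the best achievable rates.*

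*Proof.* Let $s=\max(t,\lceil\sqrt c\rceil)$. By Proposition 1 and Lemma 1,
$$C^{(t)}\le R^{(t)}\le\bar C^{(s)}\le\frac s{s-1}\,C^{(s)}.$$
If $s=t$ we are done. Otherwise Theorem 1 gives $C^{(s)}\sim C^s\le C^{(t)}$. ∎

## V. Discussion

Theorem 1 and Corollary 1 answer the question of [9, Section V-B] for decoders of the form (1) under the marking assumption. Whatever the attack, shortening the code by a fixed percentage requires tuples of size $\Omega(c/\ln c)$, and hence $n^{\Omega(c/\ln c)}$ scores in a direct evaluation. For large coalitions, pairs, triples and even tuples of size $c^{0.99}$ give the same leading term as single users.

The constant gaps found in [9] for the standard attacks do not extend to all attacks. The striped attack with $\varepsilon_0=\frac1{2c}$ forces a simple decoder to use about $2c^2\ln n$ segments, although the attack is known. A joint decoder needs only about $c\log_2n$, which is the counting bound. Tuples containing half the coalition need about $\frac\pi2c^{3/2}\sqrt{\ln c}\,\ln n$.

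Our bounds concern the rule (1) and are not lower bounds on running time in general. They do not cover iterative decoders that reuse earlier accusations, as in [11]. Nor do they cover other encoders, such as the spatially coupled designs that allow efficient optimal decoding in classical group testing [3]. They are also consistent with useful gains for small coalitions.

## VI. Open problems

### A. Almost joint decoders

For $t<c$ with $t/c\to1$, we have determined $G(c,t)$ only up to a constant factor. The formula $S(\tau)$ must stop being exact somewhere in this range, since at $t=c$ it gives $8c/\pi^2$ instead of $2c\ln2$. Is the striped attack asymptotically extremal throughout the transition?

### B. Noisy group testing

Lemma 5 uses the marking assumption, which fails for example under additive noise. Without it the simple capacity can be much smaller than $1/c^2$. It would be interesting to know which form Proposition 2 takes for such channels.

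### C. Larger alphabets

With more than two symbols, the tally has several coordinates and an attack can oscillate in several directions at once. We do not know which function replaces $\sinh(\tau)/\tau$ in that case.
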